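# A SHORT CONSISTENCY PROOF FOR LOW-COMPLEXITY DETECTION OF ACTIVE FIR PARAMETERS, AND THE INPUT CONDITION IT NEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gustafsson's test finds the active taps of a finite impulse response model by thresholding input–output correlations. We give a consistency proof of a few lines, based on a single variance bound. The original theorem is stated for all quasi-stationary inputs and is false in that generality: its proof uses a whiteness property that is not among the hypotheses. We consider a fixed number of candidate taps, noise independent of the past, and a quasi-stationary input of positive power. In this setting we prove the theorem under a condition weaker than that whiteness property. We also show that the condition is necessary for consistency with all admissible penalties, so no true case is left out. For i.i.d. zero-mean input, consistency holds with probability one.

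## 1. INTRODUCTION

The subject of this note is the finite impulse response (FIR) model

$$y(t)=\sum_{k=1}^{d}\theta_k\,u(t-k)+e(t), \tag{1}$$

with input $u$ and white noise $e$. From $N$ observations we want to recover the set of active taps, $\Omega_0=\{k:\theta_k\neq0\}$, whose size is unknown.

Gustafsson (1997) proposed a penalized criterion in which the sample covariance matrix of the regressors is replaced by its diagonal. The main result of that paper, Theorem 6, says that the minimizer is consistent for a quasi-stationary input if the penalty per tap satisfies

$$\gamma(N)\to0,\qquad \sqrt N\,\gamma(N)\to\infty. \tag{2}$$

The proof first establishes consistency of penalized least squares. It then bounds the distance between the two criteria by matrix norm and trace inequalities, evaluates the trace by a $\chi^2$ limit theorem, and repeats the least squares analysis with the error terms included. We make two points.

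1. *None of these steps is needed.* Each tap has a score that is compared with $\gamma(N)$, and the size of the score can be read directly from (1).

2. *The statement needs a correction.* The $\chi^2$ limit is a property of white inputs, and Section 6 gives a quasi-stationary input for which the conclusion fails. We therefore prove the theorem under a necessary and sufficient condition, which holds whenever that $\chi^2$ limit does.

The ingredients are not new. The reduction to one threshold per tap is in (Gustafsson 1997, Section 5), where it serves the implementation but is not used in the proof. Detection of active taps is also treated in (Homer *et al.* 1994), and a consistent detector is given in (Homer *et al.* 1998). We have not seen the full texts of these two papers and make no comparison with their proofs.

In statistics the method is called marginal regression, and the closest argument known to us is that of Genovese *et al.* (2009). They split the correlations into a noise-free part and a noise part, as we do, and characterize noise-free recovery by a *faithfulness* condition. Our condition (7) is its counterpart for a vanishing threshold. Their exact recovery results for a fixed design assume Gaussian noise, and the number of active parameters is either known or estimated by a further sequence of projections. Neither Gaussianity nor such a step is needed here. That correlated regressors can defeat marginal regression is known from their work and from (Kazemitabar *et al.* 2019).

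## 2. NOTATION

Equation numbers with the prefix G refer to (Gustafsson 1997). With $\varphi(t)=(u(t-1),\dots,u(t-d))^T$, let

$$R_N=\frac1N\sum_{t=1}^N\varphi(t)\varphi(t)^T,\qquad f_N=\frac1N\sum_{t=1}^N\varphi(t)y(t),\qquad w_N=\frac1N\sum_{t=1}^N\varphi(t)e(t).$$

The model (1) gives

$$f_N=R_N\theta+w_N. \tag{3}$$

Put $D_N(k)=R_N(k,k)$. The LMS estimate (G13) of tap $k$ is $\hat\theta_N(k)=f_N(k)/D_N(k)$. We define the *score* of the tap as

$$z_N(k)=f_N(k)\,\hat\theta_N(k)=\frac{f_N(k)^2}{D_N(k)}, \tag{4}$$

with $z_N(k)=0$ if $D_N(k)=0$.

Two modes of convergence are treated together. Unless a mode is named, choose either one and use it in both hypotheses and conclusions.

- *In probability.* Here $X_N=O(a_N)$ means $\lim_{m\to\infty}\limsup_N P(|X_N|>ma_N)=0$, and "eventually" means with probability tending to one.
- *Almost surely.* Here $X_N=O(a_N)$ means $\limsup_N|X_N|/a_N<\infty$ a.s., and "eventually" means for all large $N$, a.s.

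The number $d$ is fixed, as in the original proof, except in Remark 6. The standing assumptions are:

**A1 (white noise).** The $e(t)$ are identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$, and $e(t)$ is independent of $\{u(s),e(s):s<t\}$.

**A2 (quasi-stationary input).** We have $\sup_t Eu(t)^2<\infty$ and $R_N\to R$, where $R$ is a deterministic matrix with diagonal elements $r(0)>0$.

A1 includes white Gaussian noise independent of the input, and it also permits feedback. In A2, the moment bound is part of the definition of quasi-stationarity (Ljung 1987). Convergence of $R_N$ is the form in which quasi-stationarity enters (Gustafsson 1997, Lemma 4).

## 3. OUTLINE AND SUMMARY

**The test** (G18) is

$$\hat\Omega_N=\arg\min_{\Omega\subseteq\{1,\dots,d\}}\ \sum_{k\in\Omega}\bigl(\gamma(N)-z_N(k)\bigr). \tag{5}$$

It is *consistent* if eventually $\Omega_0$ is the unique minimizer. A sum over a subset is minimized by taking the negative terms and omitting the positive ones. Hence

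$$\text{tap $k$ is kept if } z_N(k)>\gamma(N),\quad\text{and dropped if } z_N(k)<\gamma(N). \tag{6}$$

This is the rule (G19), with $|\hat\theta_N(k)|$ on its left side. The printed (G18) has an extra factor $1/N$, although $f_N$ is already an average. We follow the normalization of (G19), since with the extra factor the test would eventually keep no taps.

**The exact condition** for consistency with all penalties (2) will be shown to be

$$(R\theta)_k\ne0\quad(k\in\Omega_0),\qquad (R_N\theta)_k=O(N^{-1/4})\quad(k\notin\Omega_0). \tag{7}$$

**A condition on the input alone** is

$$R_N(k,j)=O(N^{-1/4})\quad(k\neq j). \tag{8}$$

It implies (7) for every $\theta$. Indeed, it gives $R=r(0)I$, and for $k\notin\Omega_0$ only off-diagonal elements contribute to $(R_N\theta)_k$.

**The property used in the original proof** is (G29):

$$N\,R_N(k,j)^2/D_N(k)^2\to\chi^2(1)\ \text{ in distribution}\quad(k\ne j). \tag{9}$$

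It gives $R_N(k,j)=O(N^{-1/2})$ in probability, which is more than (8) asks. The windowing convention used there changes $R_N$ by $O(1/N)$ in probability, and so does not affect (9).

## 4. PROOF OF CONSISTENCY

This section contains:

- a textbook bound on averages (Lemma 1);
- the consistency theorem and its white-input cases (Theorem 2 and Corollary 3);
- a converse (Theorem 4), whose only purpose is to show that Theorem 2 loses nothing.

**Lemma 1.** Let $x(t)$ be martingale differences with $Ex(t)^2\le C$, and let $S_N=\sum_{t=1}^Nx(t)$. Then $S_N/N$ is $O(N^{-1/2})$ in probability and $O(N^{-1/4})$ almost surely.

*Proof:* The terms are uncorrelated, so $ES_N^2\le CN$, and Chebyshev's inequality gives the first claim. Kolmogorov's inequality for martingales, $P(\max_{N\le M}|S_N|\ge a)\le ES_M^2/a^2$ (Doob 1953), gives

$$P\Bigl(\max_{N\le M}|S_N|\ge M^{3/4}\Bigr)\le CM^{-1/2}.$$

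This is summable over $M=1,2,4,8,\dots$. Apply the Borel–Cantelli lemma and take the power of two $M$ in $[N,2N)$. Almost surely, $|S_N|\le(2N)^{3/4}$ for all large $N$. $\square$

**Theorem 2.** Assume (1), A1, A2 and (7). Then the test (5) is consistent for every penalty, deterministic or data dependent, that satisfies (2). In particular, under (8) this holds for every $\theta$.

*Proof:* The products $u(t-k)e(t)$ are martingale differences with bounded variance $\sigma^2Eu(t-k)^2$. By (3) and Lemma 1,

$$f_N(k)=(R_N\theta)_k+O(N^{-1/4}),\qquad\text{and hence}\qquad z_N(k)\to\frac{(R\theta)_k^2}{r(0)}. \tag{10}$$

*Case 1: $k\in\Omega_0$.* By (7) the limit in (10) is positive, while $\gamma(N)\to0$. So eventually $z_N(k)>\gamma(N)$.

*Case 2: $k\notin\Omega_0$.* By (7) and (10), $f_N(k)=O(N^{-1/4})$. Thus $\sqrt N z_N(k)=O(1)$, while $\sqrt N\gamma(N)\to\infty$. So eventually $z_N(k)<\gamma(N)$.

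There are finitely many taps, so (6) completes the proof. $\square$

**Corollary 3.** Assume (1) and A1, and let $\theta$ be arbitrary.

(a) If A2 and (2) hold in probability and the input satisfies (9), the test is consistent in probability.

(b) If (2) holds almost surely and the input is i.i.d. with mean zero and finite positive variance, the test is consistent almost surely.

*Proof:* Part (a) follows because (9) implies (8) in probability. In (b), $D_N(k)\to Eu(t)^2$ by the strong law of large numbers. For $j<k$, the products $u(t-j)u(t-k)$ are martingale differences of constant finite variance with respect to $\sigma\{u(s):s\le t-j\}$. Lemma 1 gives (8) almost surely, and A2 follows as well. $\square$

**Theorem 4.** Assume (1), A1 and A2. If the test (5) is consistent for every deterministic penalty satisfying (2), then (7) holds. If this is so for every $\theta$, then (8) holds.

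*Proof:* We first show that if a sequence $X_N\in[0,\infty]$ is not $O(1)$, then there are numbers $a_N\to\infty$ with $1\le a_N\le N^{1/4}$ for which "eventually $X_N\le a_N$" is false. By the definition of $O(1)$, we can choose $p>0$ and $0=N_0<N_1<\cdots$ such that, for every $m\ge1$,

- $P(X_{N_m}>m)\ge p$, if the mode is convergence in probability;
- $P(X_N>m\text{ for some }N\in(N_{m-1},N_m])\ge p$, if the mode is almost sure convergence.

Set $a_N=\min(m,N^{1/4})$ for $N\in(N_{m-1},N_m]$. In the first case, $P(X_N>a_N)\ge p$ for infinitely many $N$. In the second, with probability at least $p$, $X_N>a_N$ infinitely often. This proves the claim. Note that both $1/a_N$ and $a_N/\sqrt N$ satisfy (2), and that (10) was derived without (7).

*Case 1: $k\in\Omega_0$.* The sequence $X_N=1/z_N(k)$ must be $O(1)$. Otherwise the test would be inconsistent for $\gamma(N)=1/a_N$, since it drops $k$ whenever $X_N>a_N$. By (10), $(R\theta)_k\ne0$.

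*Case 2: $k\notin\Omega_0$.* The sequence $X_N=\sqrt Nz_N(k)$ must be $O(1)$. Otherwise the test would be inconsistent for $\gamma(N)=a_N/\sqrt N$, since it keeps $k$ whenever $X_N>a_N$. Thus $f_N(k)=O(N^{-1/4})$, and (10) gives the same bound for $(R_N\theta)_k$.

For the last assertion, take $\theta$ to be the $j$th unit vector. Then $(R_N\theta)_k=R_N(k,j)$. $\square$

## 5. IMPLEMENTATION

The algorithm (G22) uses the data-dependent penalty $\gamma(N)=\hat\sigma_y^2\log N/\sqrt N$. Under A1 and A2 we have $w_N\to0$ by Lemma 1, so

$$\hat\sigma_y^2=\frac1N\sum_{t=1}^Ny(t)^2=\theta^TR_N\theta+2\theta^Tw_N+\frac1N\sum_{t=1}^Ne(t)^2\ \to\ \theta^TR\theta+\sigma^2>0.$$

This penalty therefore satisfies (2), and Theorem 2 applies to it whenever (7) holds. The same argument also covers two choices that go beyond the original theorem.

**Remark 5 (smaller penalties).** For the inputs of Corollary 3, both $w_N$ and the off-diagonal elements of $R_N$ are $O(N^{-1/2})$ in probability. Case 2 of Theorem 2 then gives $Nz_N(k)=O(1)$. Hence $\gamma(N)\to0$ and $N\gamma(N)\to\infty$ suffice for consistency in probability. These are the conditions (G20) for the full least squares test, and they admit the BIC penalty $\log N/N$.

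**Remark 6 (as many taps as data).** Gustafsson mentions the possibility of taking $d=N$. Let $u(t)$ and $e(t)$, $t\in\mathbb Z$, be mutually independent i.i.d. sequences with mean zero and finite twelfth moments, with $r(0)=Eu(t)^2>0$. Keep the active taps and their values fixed, and let $d=d(N)\le N$ be large enough to include them for all large $N$. Then (2) still gives almost sure consistency.

To prove this, we use the inequality $E|S_N|^q\le c_qN^{q/2}\max_{t\le N}E|x(t)|^q$, valid for martingale differences and $q\ge2$ (Dharmadhikari *et al.* 1968). Apply it with $q=12$ to $u(t-k)e(t)$ and to $u(t-k)u(t-j)$ for $j\in\Omega_0\setminus\{k\}$. Apply it with $q=6$ to $u(t-k)^2-r(0)$. By Markov's inequality, the bounds

$$|f_N(k)-\theta_kD_N(k)|\le N^{-1/4},\qquad |D_N(k)-r(0)|\le r(0)/2$$

fail with probability at most $CN^{-3}$, where $C$ does not depend on $k$ or $N$. The sum over $k\le N$ and over $N$ is finite. So, almost surely, both bounds hold for all $k\le d(N)$ once $N$ is large. The active scores are then bounded away from zero, and all inactive scores are at most $2/(r(0)\sqrt N)$. Now (2) and (6) give the claim.

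## 6. APPLICATION TO ECHO DETECTION

The channel simulated in (Gustafsson 1997) is

$$y(t)=6u(t-10)-5u(t-51)-1.5u(t-71)+e(t),$$

where $e$ is white Gaussian noise independent of $u$. Fix $d\ge71$. With the white Gaussian input used there, Corollary 3(b) shows that the test almost surely returns exactly $\{10,51,71\}$ from some $N$ onwards.

Now drive the same channel by

$$u(t)=v(t)+v(t-1),$$

where $v$ is white Gaussian noise of unit variance, independent of $e$. This input is stationary. Expanding the products and applying the proof of Corollary 3(b) to $v$ shows that A2 holds almost surely, with $R(k,k)=2$, $R(k,k\pm1)=1$ and all other elements zero.

Tap 11 is inactive, but $(R\theta)_{11}=6$. By (10),

$$z_N(11)\to 6^2/2=18\quad\text{almost surely}.$$

For every penalty that tends to zero, tap 11 is therefore kept for all large $N$. The example satisfies the stated hypotheses of Gustafsson's Theorem 6 and contradicts its conclusion. It does not satisfy (9), since $R_N(11,10)/D_N(11)\to1/2$.

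## 7. CONCLUSIONS

Consistency of the low-complexity test follows from the identity $f_N=R_N\theta+w_N$, a variance bound for $w_N$, and one comparison per tap. Least squares theory, matrix inequalities and limit distributions are not required.

Quasi-stationarity alone is not sufficient. For fixed $d$ and under A1 and A2, the test is consistent for all penalties (2) exactly when (7) holds. It is so for all FIR systems exactly when the input satisfies (8). This includes the white inputs on which the original proof relies.
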